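\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}
\title{A local characterization of constrained transport potentials with applications to large markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Yokote} reduces matching problems with a continuum of agents, finitely many alternatives, and $m$ linear constraints to the minimization of a convex potential. We ask how much more than convexity is true of this potential. For every constraint matrix whose columns affinely span $\R^m$, we find finitely many differential inequalities that all potentials satisfy. Conversely, for every $C^{m+1}$ function that satisfies them strictly at a point, we construct a market that generates it near that point. This extends the local Williams--Daly--Zachary theorem to alternatives that do not have separate prices. In markets with indivisible goods and in markets with couples, all inequalities of order three or more disappear. The second-order restriction that remains is NP-complete to check for goods and is a linear program for couples. For $m\ge2$, we show that in both markets the converse fails for $C^{m,\alpha}$ functions with $\alpha<1$, for weak inequalities, and on a neighborhood prescribed in advance.
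\end{abstract}

\section{Introduction}

Duality summarizes a large quasilinear market by a single function of prices. \citet{Yokote} establishes this for a continuum of agents who are assigned to finitely many alternatives under general linear constraints. The optimal multipliers minimize a potential whose gradient is supply minus aggregate demand. He shows that the potential is convex and Lipschitz, and deduces that t\^atonnement converges in a market with indivisible goods, even when the goods are complements.

This paper asks how far that description of the potential can be improved. The question is the counterpart of the Sonnenschein--Mantel--Debreu problem for this model. Its answer says which properties of demand a price-adjustment method can rely on, and which demand systems an empirical study can specify without contradicting the model.

Our main theorem gives a local answer for every constraint matrix whose columns affinely span $\R^m$, where $m$ is the number of constraints. We attach to the matrix a polyhedral cone of polynomials of each degree $2,\dots,m+1$, and call these polynomials \emph{tests}. Each test defines a differential inequality that every potential satisfies. Conversely, suppose that a $C^{m+1}$ function has interior demand at some price and passes all nonzero tests strictly there. We construct a population that generates this function exactly on a neighborhood of that price.

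When every alternative other than an outside option has its own price, the tests reduce to the classical sign conditions of discrete choice theory. The difficulty in general is that there are far fewer prices than alternatives. With $m$ goods, for example, $m$ prices govern $2^m$ bundles, and the choice probabilities of individual bundles are not determined by aggregate demand. We extend the given function to a space with one price per alternative. The extension is a sum of terms that each involve only affinely independent alternatives. This makes some of the classical sign conditions hold identically, and Farkas' lemma secures the others.

We apply the theorem to the two markets studied by \citet{Yokote}. The first is the market with indivisible goods of \citet{AWW}. There the Hessian of the potential must be a nonnegative combination of the matrices $vv^\top$ with $v\in\{-1,0,1\}^m$. For $m\ge2$ this is stronger than convexity, and checking it is NP-complete. However, there is no nonzero test of higher order. The second is the market with couples, where the higher-order tests vanish as well and the Hessian condition is a linear program. Both conclusions follow from the possibility of taking two objects at once.

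Finally, we show that the converse is sharp in these two markets whenever $m\ge2$. It holds for demand functions with $m$ continuous derivatives and fails for every lower H\"older exponent. It also fails if the inequalities are only weak, or if the neighborhood is fixed in advance.

\subsection*{Related literature}

The closest result is the theorem of \citet{Williams}, \citet{DZ}, and \citet{McFadden}, which characterizes the surplus functions of discrete choice models by the signs of their mixed derivatives; see also \citet{FMB} and \citet{AV}. Local versions are studied by \citet{BS} and \citet{KR}. In our terms, these characterizations concern a constraint matrix whose columns are the vertices of a simplex. Our Lemma~\ref{lem:dz} is a version of them, included with a proof. Whether linear demand is consistent with discrete choice is examined by \citet{JW}, \citet{AV}, and \citet{Rodrigues}.

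For choice among bundles, \citet{CE} characterize the demand of a single agent. \citet{NS} characterize demand generated by a quasilinear consumer of divisible goods, and \citet{AR} show that bundle models admit a representative consumer. The necessity of our second-order condition is implicit in the demand types of \citet{BK} and in the Hessian formula of semi-discrete transport \citep{KMT}. We know of no earlier converse for general nonlinear aggregate demand over bundles, or for a general constraint matrix. \citet{ChE} prove a local converse of a different kind, for analytic market demand with divisible goods and income effects.

Section~\ref{sec:main} states the characterization and its limits, and Section~\ref{sec:app} treats the two markets. Section~\ref{sec:conc} concludes. The main theorem is proved in Section~\ref{sec:proof}, and the counterexamples are constructed in the Appendix.

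\section{A converse to the dual reduction}\label{sec:main}

In \citet{Yokote}, each alternative has a column in the constraint matrix, and its charge is the inner product of that column with the multiplier vector $p\in\R^m$. Alternatives with equal columns can be merged by keeping the larger surplus. We therefore identify the set of alternatives with a finite set $X\subseteq\R^m$, and a type with its vector of surpluses $t\in\R^X$. \emph{We assume throughout that $X$ affinely spans $\R^m$.} Otherwise the potential is affine in the directions orthogonal to $X-X$, and these directions can be discarded.

A \textbf{population} is a compactly supported Borel probability measure $\tau$ on $\R^X$. Put
\[
V_t(p):=\max_{x\in X}\{t_x-x\cdot p\},\qquad V_\tau(p):=\int V_t(p)\,d\tau(t).
\]
Yokote's potential is $V_\tau(p)+s\cdot p$, where $s$ is the right-hand side of the constraints. Aggregate demand is $-\nabla V_\tau$ wherever this gradient exists.

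\begin{definition}
A function $V$ is \textbf{rationalizable} on an open set $U\subseteq\R^m$ if $V-V_\tau$ is constant on $U$ for some population $\tau$.
\end{definition}

The constant allows the surplus of an outside option to be normalized to zero. Replacing $t_x$ by $t_x+x\cdot p^0$ translates $V_\tau$ by $p^0$, so we may move any price to the origin.

\begin{definition}
Let $2\le j\le m+1$. A \textbf{test of order $j$} is a homogeneous polynomial $Q$ of degree $j$ on $\R^m$, possibly zero, such that
\[
\lambda_1\cdots\lambda_j\;Q(\lambda_1x_1+\dots+\lambda_jx_j)\le0
\]
for all distinct $x_1,\dots,x_j\in X$ and all real $\lambda_1,\dots,\lambda_j$ with sum zero.
\end{definition}

We write $Q(\partial)$ for the operator $Q(\partial/\partial p_1,\dots,\partial/\partial p_m)$.

\begin{theorem}\label{thm:main}
The tests of each order form a pointed polyhedral cone, and the following hold.
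\begin{enumerate}
\item[\textup{(i)}] For every population $\tau$, all subgradients of $V_\tau$ lie in $-\co X$, and $Q(\partial)V_\tau\ge0$ in the sense of distributions for every test $Q$.
\item[\textup{(ii)}] Let $V$ be of class $C^{m+1}$ near $p^0$. Suppose that $-\nabla V(p^0)\in\inter\co X$ and that $Q(\partial)V(p^0)>0$ for every nonzero test $Q$. Then $V$ is rationalizable on a neighborhood of $p^0$. The choice shares at $p^0$ can be any strictly positive probability vector $r$ with $\sum_xr_xx=-\nabla V(p^0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:alg} below. Parts (i) and (ii) are proved in Section~\ref{sec:proof}.
\end{proof}

Only the finitely many extreme rays of the cones need to be checked.

\begin{remark}\label{rem:complete}
The logit function $\log\sum_xe^{-x\cdot p}$ satisfies the hypotheses of (ii), by \eqref{eq:logit} below. If a polynomial satisfies the weak conditions of (i) at $p^0$, then every proper convex combination of it with the logit function is rationalizable near $p^0$. Hence every closed condition on finitely many derivatives at a point that holds for all smooth rationalizable functions is a consequence of (i).
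\end{remark}

We next describe the tests by linear conditions. Let $Z:=\{\lambda\in\R^X:\sum_x\lambda_x=0\}$. Write $\bar\lambda:=\sum_x\lambda_xx$ and $\lambda^S:=\prod_{x\in S}\lambda_x$. Let $I_j$ be the space of homogeneous polynomials $Q$ of degree $j$ such that $Q(\bar\lambda)=0$ whenever $\lambda\in Z$ has at most $j-1$ nonzero entries. The expansion below is a form of a known fact about star configurations \citep{GHM}.

\begin{lemma}\label{lem:alg}
Let $2\le j\le m+1$. There are linear functionals $w_S$ on $I_j$, indexed by the $j$-element sets $S\subseteq X$, such that
\begin{equation}\label{eq:exp}
Q(\bar\lambda)=-\sum_{|S|=j}w_S(Q)\,\lambda^S\qquad(Q\in I_j,\ \lambda\in Z).
\end{equation}
If $S$ is affinely dependent, then $w_S=0$. If $w_S(Q)=0$ for all $S$, then $Q=0$. The tests of order $j$ are exactly the $Q\in I_j$ with $w_S(Q)\ge0$ for all $S$.
\end{lemma}

\begin{proof}
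For $|S|=j$, let $Z_S$ consist of the vectors in $Z$ supported on $S$. For $Q\in I_j$, the restriction of $Q(\bar\lambda)$ to $Z_S$ is a multiple of $\lambda^S$. If $j=2$, this holds because $Z_S$ is a line. If $j\ge3$, it holds because the $j$ forms $\lambda_x$, $x\in S$, are pairwise nonproportional on $Z_S$ and each divides the restriction. Call the multiple $-w_S(Q)$.

The difference of the two sides of \eqref{eq:exp} is homogeneous of degree $j$ and vanishes on every $Z_S$. Fix $x_0\in X$ and write this difference as a polynomial in the free coordinates $(\lambda_x)_{x\ne x_0}$ of $Z$. It vanishes whenever at most $j-1$ of these coordinates are nonzero. Hence it is a combination of the monomials $\lambda^S$ with $|S|=j$ and $x_0\notin S$. Evaluating it at a vector in $Z$ with support exactly $S$ shows that each coefficient is zero. This proves \eqref{eq:exp}.

Suppose that $S$ is affinely dependent and $\lambda\in Z_S$. Subtracting a multiple of an affine dependence makes one entry of $\lambda$ on $S$ zero without changing $\bar\lambda$. Thus $Q(\bar\lambda)=0$, and $w_S=0$. The next assertion holds because $\{\bar\lambda:\lambda\in Z\}=\R^m$.

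Finally, every test of order $j$ lies in $I_j$. This is trivial for $j=2$. For $j\ge3$, the monomial $\lambda^S$ changes sign across a generic point of each hyperplane $\{\lambda_x=0\}$ of $Z_S$, so $Q(\bar\lambda)$ vanishes on that hyperplane. For $Q\in I_j$, the defining inequality of a test reads $-w_S(Q)(\lambda^S)^2\le0$ on $Z_S$.
\end{proof}

The tests of order two are the quadratic forms that are nonnegative on $X-X$. They form the dual of the cone
\[
K(X):=\operatorname{cone}\{(x-y)(x-y)^\top:x,y\in X\}
\]
in the space of symmetric matrices. Passing them means that $\nabla^2V\in K(X)$, and passing the nonzero ones strictly means that $\nabla^2V\in\inter K(X)$.

\begin{claim}\label{cl:hess}
$K(X)$ is exactly the set of Hessian matrices of rationalizable $C^2$ functions.
\end{claim}

\begin{proof}
One inclusion is Theorem~\ref{thm:main}(i). For the other, let $a_{xy}\ge0$ be indexed by unordered pairs. The function
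\[
W(u):=\frac1{|X|}\sum_xu_x+\frac12\sum_{\{x,y\}}a_{xy}(u_x-u_y)^2
\]
satisfies the hypotheses of Lemma~\ref{lem:dz} in Section~\ref{sec:step3} for small $\delta$. Substituting $u_x=-x\cdot p$ gives a function that is rationalizable near $0$ and has Hessian $\sum a_{xy}(x-y)(x-y)^\top$.
\end{proof}

\begin{remark}\label{rem:ex}
Higher-order tests do occur. Let $e_g$ be the $g$th unit vector. For $X=\{0,e_1,e_2\}$, the polynomial $\xi_1\xi_2(\xi_1+\xi_2)$ is a test. It gives the familiar restriction $\partial_1\partial_2(d_1+d_2)\le0$ on demand $d=-\nabla V$. If goods $2,\dots,m$ are add-ons that can be bought only with good $1$, then $\xi_1\xi_g(\xi_1-\xi_g)$ is a test for each $g\ge2$.

A large number of alternatives does not by itself remove such tests. Let $X$ be any finite affinely spanning set of matrices $vv^\top-I/3$, with $v\in\R^3$ a unit vector, in the five-dimensional space of traceless symmetric matrices. Then $-\det$ is a test of order three, since $\det(\sum_{i=1}^3\lambda_iv_iv_i^\top)=\lambda_1\lambda_2\lambda_3\det(v_1,v_2,v_3)^2$.
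\end{remark}

Say that $X$ \textbf{contains pairs} if it contains $0$, every $e_g$, and every $e_g+e_h$ with $g\ne h$.

\begin{theorem}\label{thm:pairs}
If $X$ contains pairs, every test of order at least three is zero. Consequently, a $C^{m+1}$ function $V$ is rationalizable near every $p^0$ at which
\[
-\nabla V(p^0)\in\inter\co X\qquad\text{and}\qquad\nabla^2V(p^0)\in\inter K(X).
\]
\end{theorem}

\begin{proof}
Let $Y:=\{0,e_1,\dots,e_m\}$. The sum of any two distinct members of $Y$ lies in $X$. Let $Q$ be a test of order $k+1\ge3$, and let $S=\{y_0,\dots,y_k\}\subseteq Y$. Consider
\begin{align*}
\xi&:=-ky_0+y_1+\dots+y_k\\
&\phantom{:}=k(y_1+y_2)+(1-k)(y_0+y_1)+(1-k)(y_0+y_2)+\sum_{i=3}^k(y_0+y_i).
\end{align*}
Each line combines $k+1$ distinct alternatives with coefficients that sum to zero. The product of the coefficients is $-k<0$ in the first line and $k(k-1)^2>0$ in the second. Hence $Q(\xi)=0$, and so $w_S(Q)=0$. Every vector of $\R^m$ equals $\bar\lambda$ for some $\lambda\in Z$ supported on $Y$, so \eqref{eq:exp} gives $Q=0$. The last assertion is now Theorem~\ref{thm:main}(ii).
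\end{proof}

The converse requires $m+1$ derivatives, is local, and uses strict inequalities. None of these qualifications can be removed.

\begin{theorem}\label{thm:sharp}
Let $m\ge2$, let $X$ contain pairs, and let $U$ be a sufficiently small open ball centered at $0$. For each of the following properties there is a function $V$ that has it and satisfies $-\nabla V\in\inter\co X$ on $U$.
\begin{enumerate}
\item[\textup{(a)}] $V\in C^{m,\alpha}$ for every $\alpha<1$ and $\nabla^2V\in\inter K(X)$ on $U$, but $V$ is not rationalizable on any nonempty open subset of $U$.
\item[\textup{(b)}] $V$ is real analytic and $\nabla^2V\in\inter K(X)$ on $U$, but $V$ is not rationalizable on $U$.
\item[\textup{(c)}] $V\in C^{m+1}$ and $\nabla^2V\in K(X)$ on $U$, but $V$ is not rationalizable on any neighborhood of $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

By Theorem~\ref{thm:pairs}, the function in (b) is rationalizable near every point of $U$. Thus no local condition characterizes rationalizability on $U$.

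\section{Applications}\label{sec:app}

\subsection{Markets with indivisible goods}

Let $X=\{0,1\}^m$. This set contains pairs, and $K(X)$ equals
\[
K_m:=\operatorname{cone}\{vv^\top:v\in\{-1,0,1\}^m\}.
\]
Let $d$ be a $C^m$ demand function with symmetric Jacobian $Dd$, so that locally $d=-\nabla V$ with $V\in C^{m+1}$. Suppose that $d(p^0)\in(0,1)^m$ and $-Dd(p^0)\in\inter K_m$. By Theorem~\ref{thm:pairs}, $d$ is the aggregate demand of some population near $p^0$. With supply $s=d(p^0)$, the price $p^0$ is an equilibrium price of that market. The higher derivatives of $d$ at $p^0$ are restricted only by the symmetry of $Dd$.

By Claim~\ref{cl:hess}, the possible Slutsky matrices are exactly the members of $-K_m$. The next result describes this cone.

\begin{proposition}\label{prop:cone}
\begin{enumerate}
\item[\textup{(i)}] Every $H\in K_m$ satisfies $|H_{gh}|\le H_{gg}$. For $m=2$, these inequalities characterize $K_m$.
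\item[\textup{(ii)}] For every $m$, each positive definite matrix with condition number below $3/2$ lies in $\inter K_m$.
\item[\textup{(iii)}] Deciding whether a rational symmetric matrix lies in $K_m$, with $m$ part of the input, is NP-complete.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each generator satisfies $|v_gv_h|\le v_g^2$. For $m=2$, the inequalities say that $H$ is diagonally dominant with nonnegative diagonal. Such matrices are generated by the vectors $e_g$ and $e_g\pm e_h$.

(ii) We use the rounding device of \citet{Krivine}. The matrices in question form an open cone, so it suffices to show that $H\in K_m$ when its eigenvalues lie in $[1,3/2]$. Put $M:=\frac\pi2(H-I)$. Then $M\succeq0$ and $\|M\|\le\beta:=\pi/4$ in operator norm. Let $\sin[M]$ be the entrywise sine, and put
\[
\Sigma:=\sin[M]+\operatorname{diag}(1-\sin M_{gg}).
\]
By Schur's inequality, the $n$th entrywise power of $M$ has norm at most $\beta^n$. Hence $\|\sin[M]-M\|\le\sinh\beta-\beta$. Since $\sin M_{gg}\le\beta$, we obtain $\Sigma\succeq(1-\sinh\beta)I\succ0$, so $\Sigma$ is a correlation matrix. Let $v$ be the sign vector of a centered Gaussian vector with covariance $\Sigma$. For $g\ne h$, we have $\mathbb E[v_gv_h]=\frac2\pi\arcsin\Sigma_{gh}=H_{gh}$. Therefore
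\[
H=\mathbb E[vv^\top]+\sum_g(H_{gg}-1)e_ge_g^\top\in K_m.
\]

(iii) Membership in NP follows from Carath\'eodory's theorem. \citet{Pitowsky} shows that it is NP-complete to decide whether a rational symmetric matrix $M$ lies in $\mathrm{COR}_n:=\co\{xx^\top:x\in\{0,1\}^n\}$. Let $\mu$ be the diagonal of $M$, and put
\[
H:=\begin{pmatrix}1&\mu^\top\\ \mu&M\end{pmatrix},
\]
with indices $0,\dots,n$. If $M\in\mathrm{COR}_n$, the vectors $(1,x)$ show that $H\in K_{n+1}$. Conversely, let $H=\sum_va_vvv^\top$ with $a_v>0$ and $v\in\{-1,0,1\}^{n+1}\setminus\{0\}$. For each $g\ge1$,
\[
0=H_{gg}-H_{0g}=\sum_va_v(v_g^2-v_0v_g),
\]
and every term is nonnegative. Hence $v_g\in\{0,v_0\}$, so $v=\pm(1,x)$ with $x\in\{0,1\}^n$. Since $\sum_va_v=H_{00}=1$, we obtain $M\in\mathrm{COR}_n$.
\end{proof}

For example, a quadratic with the positive definite Hessian $\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)$ is not the potential of a two-good market on any open set. On the other hand, consider any $C^{m+1}$ function whose Hessian at a critical point is positive definite with condition number below $3/2$. Near that point it is, up to a constant, the potential of a market with any prescribed supply $s\in(0,1)^m$.

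\subsection{Matching markets with couples}

Let there be $m$ hospitals, and put $e_0:=0$ for an unmatched member. The vectors of capacity use in the couples model of \citet{Yokote} are
\[
X=\{e_g+e_h:0\le g,h\le m\},\qquad \co X=\Bigl\{d\in\R^m_+:\sum_hd_h\le2\Bigr\}.
\]
This set contains pairs. Let $d$ be a $C^m$ demand for positions with symmetric Jacobian. By Theorem~\ref{thm:pairs}, it is generated near $p^0$ by a population of couples if $d(p^0)\in\inter\co X$ and $-Dd(p^0)\in\inter K(X)$. If $p^0\ge0$ and the capacities are $d(p^0)$, then $p^0$ is a vector of optimal shadow values. Here $K(X)$ has at most $(m+1)^4$ generators, so membership is a linear program of polynomial size.

A market of single applicants has $X=\{e_0,\dots,e_m\}$. It has nonzero tests of every order up to $m+1$, namely the polynomials $\bar\lambda\mapsto-\lambda^S$. A small share of joint placements is enough to remove those of order three or more. Indeed, suppose in addition that $\sum_hd_h(p^0)<1$. Then the vector $r$ in Theorem~\ref{thm:main}(ii) can give arbitrarily little weight to assignments that place both members. The neighborhood on which $d$ is generated may shrink with this weight.

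\section{Concluding remarks}\label{sec:conc}

The convexity of the dual potential can be strengthened to the inequalities of Theorem~\ref{thm:main}(i). By Remark~\ref{rem:complete}, no further closed restriction on finitely many derivatives at a point is valid. In the two applications, the whole improvement consists of the bounds on demand and a polyhedral condition on the Slutsky matrix.

We have not characterized the functions that are rationalizable on a given large region of prices. Theorem~\ref{thm:sharp}(b) shows that, in the two applications with $m\ge2$, such a characterization must involve nonlocal conditions. Lemma~\ref{lem:fourier} in the Appendix supplies one family of them.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof has three steps.
\begin{itemize}
\item Step 1: The tests are necessary (Section~\ref{sec:step1}).
\item Step 2: A function that passes them strictly extends to a function of one variable per alternative, with alternating mixed derivatives (Section~\ref{sec:step2}).
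\item Step 3: The extension is generated by a population (Section~\ref{sec:step3}).
\end{itemize}
Step 2 contains the main new argument. Throughout, $u(p):=(-x\cdot p)_{x\in X}\in\R^X$. For a function $W$ on $\R^X$ and a nonempty $S\subseteq X$, write
\[
D_SW:=(-1)^{|S|-1}\Bigl(\prod_{x\in S}\partial_x\Bigr)W,\qquad\partial_x:=\partial/\partial u_x.
\]

\subsection{Proof of necessity}\label{sec:step1}

\begin{claim}\label{cl:transfer}
Let $W$ be smooth on $\R^X$, with $\sum_x\partial_xW$ constant. For $Q\in I_j$ and $t\in\R^X$,
\[
Q(\partial)\bigl[W(t+u(p))\bigr]=\sum_{|S|=j}w_S(Q)\,(D_SW)(t+u(p)).
\]
\end{claim}

\begin{proof}
By the chain rule, the left side is $(-1)^jQ(\sum_xx\,\partial_x)W$ evaluated at $t+u(p)$. By \eqref{eq:exp}, the polynomial $Q(\bar\lambda)+\sum_Sw_S(Q)\lambda^S$ on $\R^X$ equals $\sum_x\lambda_x$ times a homogeneous polynomial of degree $j-1\ge1$. The corresponding differential operator therefore annihilates $W$.
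\end{proof}

Apply the claim to $W_\beta(u):=\beta^{-1}\log\sum_xe^{\beta u_x}$ with $\beta>0$. Writing $\pi_x:=\partial_xW_\beta(t+u(p))>0$, we obtain
\begin{equation}\label{eq:logit}
Q(\partial)\bigl[W_\beta(t+u(p))\bigr]=(j-1)!\,\beta^{j-1}\sum_{|S|=j}w_S(Q)\prod_{x\in S}\pi_x.
\end{equation}
This is nonnegative for every test. As $\beta\to\infty$, $W_\beta(t+u(p))\to V_t(p)$ uniformly in $(t,p)$. Integrating over $t$ and passing to the limit gives $Q(\partial)V_\tau\ge0$ as a distribution. Also, $V_\tau(p+q)-V_\tau(p)\le\max_x(-x\cdot q)$ for all $p$ and $q$, so every subgradient lies in $-\co X$. This proves (i).

\subsection{Extension to one price per alternative}\label{sec:step2}

Assume the hypotheses of (ii), with $p^0=0$. Fix a strictly positive probability vector $r$ with $\sum_xr_xx=-\nabla V(0)$. One exists because $-\nabla V(0)\in\inter\co X$. For $\delta>0$, let
\[
\Omega_\delta:=\{u\in\R^X:\max_xu_x-\min_xu_x\le\delta\}.
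\]
Call $W$ \textbf{alternating on $\Omega_\delta$} if two conditions hold. First, on a neighborhood of $\Omega_\delta$, the function $W$ is $C^2$, satisfies $W(u+a\1)=W(u)+a$, and has continuous mixed derivatives in distinct variables of all orders. Second, $D_SW\ge0$ on $\Omega_\delta$ for every nonempty $S\subseteq X$.

\begin{lemma}\label{lem:lift}
For some $\delta>0$ there is a function $W$, alternating on $\Omega_\delta$, such that $\nabla W(0)=r$ and $W(u(p))=V(p)$ for $p$ near $0$.
\end{lemma}

\begin{proof}
Write
\[
V(p)=V(0)+\nabla V(0)\cdot p+\sum_{j=2}^{m+1}P_j(p)+\rho(p),
\]
where $P_j$ is a homogeneous polynomial of degree $j$, and $\rho$ is a $C^{m+1}$ function whose derivatives of order at most $m+1$ vanish at $0$. We extend the terms separately.

Fix $j$, and let $\mathcal S_j$ be the family of affinely independent $j$-element subsets of $X$. The linear functional $Q\mapsto Q(\partial)P_j=Q(\partial)V(0)$ on $I_j$ is positive on every nonzero test. By compactness, it remains nonnegative on all tests after we subtract $\varepsilon\sum_{S\in\mathcal S_j}w_S$ for a small $\varepsilon>0$. This is also true if the only test is zero. Lemma~\ref{lem:alg} and Farkas' lemma give numbers $a_S\ge\varepsilon$ with
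\begin{equation}\label{eq:farkas}
Q(\partial)P_j=\sum_{S\in\mathcal S_j}a_Sw_S(Q)\qquad(Q\in I_j).
\end{equation}
For each $S\in\mathcal S_j$, choose $\lambda\in Z$ with support exactly $S$, and put
\[
\varphi_S(u):=\frac{(-1)^{j-1}}{j!\,\lambda^S}\,(\lambda\cdot u)^j.
\]
Then $D_S\varphi_S=1$, and $D_{S'}\varphi_S=0$ for every other $j$-element set $S'$. By Claim~\ref{cl:transfer} and \eqref{eq:farkas}, the polynomial
\[
E_j(p):=P_j(p)-\sum_{S\in\mathcal S_j}a_S\varphi_S(u(p))
\]
satisfies $Q(\partial)E_j=0$ for all $Q\in I_j$.

We now use a duality that is standard in the theory of ridge functions \citep{LP}. The pairing $(Q,P)\mapsto Q(\partial)P$ on homogeneous polynomials of degree $j$ is nondegenerate, and $Q(\partial)(\xi\cdot p)^j=j!\,Q(\xi)$. Thus $I_j$ is the annihilator of the span of the powers $(\bar\lambda\cdot p)^j$, where $\lambda\in Z$ has at most $j-1$ nonzero entries. It follows that $E_j$ is a finite linear combination of such powers. By subtracting affine dependences, we may assume that each $\lambda$ that occurs has affinely independent support.

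Replace each $(\bar\lambda\cdot p)^j$ in this combination by $(-\lambda\cdot u)^j$, and call the result $\widetilde E_j(u)$. Then $\widetilde E_j(u(p))=E_j(p)$. Each term of $\widetilde E_j$ involves at most $j-1$ variables, so $D_S\widetilde E_j=0$ for $|S|=j$. Hence the homogeneous polynomial $W_j:=\sum_Sa_S\varphi_S+\widetilde E_j$ satisfies
\[
W_j(u(p))=P_j(p),\qquad D_SW_j=a_S>0\quad(S\in\mathcal S_j).
\]

For the remainder, fix an affine basis $S_0\subseteq X$. There is a linear map $\Lambda:\R^X\to\R^m$ that depends only on the coordinates in $S_0$ and satisfies $\Lambda\1=0$ and $\Lambda u(p)=p$. Define
\[
W(u):=V(0)+r\cdot u+\sum_{j=2}^{m+1}W_j(u)+\rho(\Lambda u).
\]
Then $W(u(p))=V(p)$, $W(u+a\1)=W(u)+a$, and $\nabla W(0)=r$.

The function $W$ is a finite sum of $C^{m+1}$ terms. Each term depends only on the coordinates in an affinely independent set, which has at most $m+1$ elements. Hence all the derivatives $D_SW$ exist and are continuous, and $D_SW$ vanishes identically when $S$ is affinely dependent. If $S$ is affinely independent, then $D_SW(0)$ equals $r_x$ for $S=\{x\}$ and $a_S$ for $|S|\ge2$, so it is positive. Each $D_SW$ is invariant under adding multiples of $\1$. These strict inequalities therefore persist on $\Omega_\delta$ for small $\delta$.
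\end{proof}

\subsection{Construction of the population}\label{sec:step3}

The next lemma is a local form of the Williams--Daly--Zachary theorem; compare \citet{KR}.

\begin{lemma}\label{lem:dz}
If $W$ is alternating on $\Omega_\delta$, there is a population $\tau$ such that
\[
W(u)-\int\max_x\{t_x+u_x\}\,d\tau(t)
\]
is constant on $\inter\Omega_\delta$. At each $u\in\inter\Omega_\delta$, the mass of types that strictly prefer $x$ is $\partial_xW(u)$.
\end{lemma}

\begin{proof}
Write $g_S:=D_SW$ and $g_x:=g_{\{x\}}$. For $y\notin R$ we have $\partial_yg_R=-g_{R\cup\{y\}}$. Applying the fundamental theorem of calculus once in each coordinate outside a nonempty set $R$ gives, for $v\in[0,\delta]^X$,
\begin{equation}\label{eq:box}
g_R(v)=\sum_{R\subseteq S\subseteq X}\ \int_{\prod_{y\in S\setminus R}(v_y,\delta)}g_S\bigl(v_R,z_{S\setminus R},\delta\1_{X\setminus S}\bigr)\,dz_{S\setminus R}.
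\end{equation}

We describe types by $z=-t$. For each $S\subseteq X$ and $i\in S$, consider the face
\[
\{z:\ z_i=0,\quad 0<z_y<\delta\text{ for }y\in S\setminus\{i\},\quad z_y=\delta\text{ for }y\notin S\}
\]
of the cube $[0,\delta]^X$. Give it the density $g_S$ with respect to Lebesgue measure in its free coordinates. When $S=\{i\}$, this is an atom. Let $\tau$ be the sum of these nonnegative measures, expressed in the variable $t$.

Fix $u\in\inter\Omega_\delta$ and $x\in X$, and normalize $u_x=0$. Type $z$ strictly prefers $x$ exactly when $z_y>u_y+z_x$ for all $y\ne x$. Put $a^*:=-\min_yu_y$. For $0\le a\le a^*$, let $v(a):=(u+a\1)_+$, where the positive part is taken in each coordinate. Then $v(a)\in[0,\delta)^X$.

On the faces with $i=x$, the types that strictly prefer $x$ have mass $g_x(v(0))$, by \eqref{eq:box} with $R=\{x\}$. On a face with $i\ne x$, such a type has $a:=z_x<-u_i<\delta$, so $x\in S$. Given $a$, its other coordinates range over $z_y>v_y(a)$. By \eqref{eq:box} with $R=\{x,i\}$, the total mass that strictly prefers $x$ is therefore
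\begin{equation}\label{eq:mass}
g_x(v(0))+\sum_{i\ne x}\int_0^{(-u_i)_+}g_{\{x,i\}}(v(a))\,da.
\end{equation}
Since $\sum_y\partial_yg_x=0$, for all but finitely many $a\in(0,a^*)$ we have
\[
\frac{d}{da}g_x(v(a))=-\sum_{i:\,u_i+a<0}\partial_ig_x(v(a))=\sum_{i:\,u_i+a<0}g_{\{x,i\}}(v(a)).
\]
Thus \eqref{eq:mass} equals $g_x(v(a^*))=g_x(u+a^*\1)=\partial_xW(u)$.

At $u=0$ every type has a strict favorite, so $\tau$ has total mass $\sum_x\partial_xW(0)=1$. At every $u\in\inter\Omega_\delta$ the masses $\partial_xW(u)$ also sum to one, so ties have mass zero. Hence $\int\max_x\{t_x+u_x\}\,d\tau$ is differentiable on the convex set $\inter\Omega_\delta$, with gradient $\nabla W$.
\end{proof}

Apply Lemma~\ref{lem:dz} to the function of Lemma~\ref{lem:lift} and substitute $u=u(p)$. Then $V-V_\tau$ is constant near $0$, and the choice shares at $0$ are $r$. This proves (ii). \qed

\appendix
\section{Appendix: Proof of Theorem \ref{thm:sharp}}

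\subsection{An inequality satisfied by all populations}

Fix $\xi\in\R^m$ outside every proper subspace spanned by vectors in $X-X$, and write $\omega_N(p):=e^{-\mathrm iN\xi\cdot p}$. The next proof uses the standard divergence-theorem estimate for Fourier transforms of polyhedra; see, for example, \citet{BCT}.

\begin{lemma}\label{lem:fourier}
Let $B$ be an open ball with center $a$, let $2B$ be the concentric ball of twice the radius, and let $\chi\in C_c^\infty(B)$. There is a constant $C$, depending only on $X$, $\xi$, $B$, and $\chi$, with the following property. Suppose that $f\in C^1(2B)$ agrees on $2B$ with a positive multiple of some $V_\tau$ plus an affine function. Then, for all $N\ge1$,
\begin{equation}\label{eq:fourier}
\Bigl|\int\bigl(\nabla f(p)-\nabla f(a)\bigr)\chi(p)\,\omega_N(p)\,dp\Bigr|\le CN^{-m}\int_{2B}\bigl(f(p)-f(a)\bigr)\,dp.
\end{equation}
\end{lemma}

\begin{proof}
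Let $P_y(t)$ be the polyhedron of prices at which $y$ is optimal for $t$. We first prove the following bound for $l=0,\dots,m$ and every $\zeta\in C_c^\infty(\R^m)$:
\begin{equation}\label{eq:face}
\Bigl|\int_\Gamma\zeta\,\omega_N\Bigr|\le C(l,\zeta)N^{-l}
\end{equation}
for every face $\Gamma$ of dimension at least $l$ of any $P_y(t)$. The integral is taken with respect to Lebesgue measure on $\Gamma$, and the constant does not depend on $t$.

The case $l=0$ is a volume bound. Let $l\ge1$. The direction space of $\Gamma$ is the orthogonal complement of a proper subspace spanned by vectors in $X-X$. It therefore contains a vector $\eta$ with $\eta\cdot\xi=1$. There are finitely many such spaces, so $\eta$ can be taken from a fixed finite set. The divergence theorem gives
\[
\mathrm iN\int_\Gamma\zeta\,\omega_N=\int_\Gamma(\eta\cdot\nabla\zeta)\,\omega_N-\sum_{\Gamma'}(\eta\cdot\nu_{\Gamma'})\int_{\Gamma'}\zeta\,\omega_N.
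\]
Here $\Gamma'$ ranges over the at most $|X|$ facets of $\Gamma$, and $\nu_{\Gamma'}$ is the outer unit normal within $\Gamma$. The bound for $l-1$ applies to every integral on the right, which proves \eqref{eq:face}.

Both sides of \eqref{eq:fourier} are positively homogeneous in $f$ and are unchanged by adding an affine function. We may thus take $f=V_\tau$. Let $x(t)$ be the first alternative, in a fixed order, that is optimal for $t$ at $a$. Put
\[
f_t(p):=V_t(p)-t_{x(t)}+x(t)\cdot p\ge0.
\]
The vector $-\int x(t)\,d\tau$ is a subgradient of $f$ at $a$, so $\int f_t(p)\,d\tau=f(p)-f(a)-\nabla f(a)\cdot(p-a)$. It therefore suffices to show that $|\int\nabla f_t\,\chi\,\omega_N|\le CN^{-m}\int_{2B}f_t$ for each $t$.

This is trivial if $f_t=0$ on $B$. Otherwise some $y\ne x(t)$ is optimal at a point $b\in B$, and $f_t(p)\ge\bigl((x(t)-y)\cdot(p-b)\bigr)_+$. Then $\int_{2B}f_t$ is at least a positive constant that depends only on $X$ and $B$. On the other hand, $\nabla f_t=\sum_y(x(t)-y)\1_{P_y(t)}$ almost everywhere. By \eqref{eq:face} with $l=m$, the left side is $O(N^{-m})$ uniformly in $t$.
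\end{proof}

\subsection{The three examples}

Since $X-X$ contains every $e_g$ and every $e_g\pm e_h$ with $g\ne h$, the cone $K(X)$ contains all diagonally dominant symmetric matrices with nonnegative diagonal. In particular, $I\in\inter K(X)$. Fix $s\in\inter\co X$, and take $U$ small enough that $s-\overline U\subseteq\inter\co X$. Put
\[
f_0(p):=-s\cdot p+\tfrac12|p|^2,\qquad \psi_N(p):=N^{-m-1/2}\cos(N\xi\cdot p).
\]
Because $m\ge2$, we have $\|\psi_N\|_{C^2}\to0$. In each use of Lemma~\ref{lem:fourier} we take $\chi\ge0$ and $\chi\ne0$. We also use that the Fourier transform of a fixed function in $C_c^\infty$ decays faster than every power.

\medskip\noindent\emph{Part (a).} Let
\[
V(p):=f_0(p)+\varepsilon\sum_{n\ge1}n\,2^{-n(m+1)}\cos(2^n\xi\cdot p).
\]
The $n$th term has $C^{m,\alpha}$ norm $O(n2^{-n(1-\alpha)})$, so the series converges in $C^{m,\alpha}$ for every $\alpha<1$. For small $\varepsilon>0$, the gradient and Hessian conditions hold on $U$.

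Suppose that $V$ is rationalizable on some ball $2B$, and apply \eqref{eq:fourier} with $N=2^n$. Expand the gradient of the series into exponentials. The term of frequency $N\xi$ contributes a vector of length $\frac12\varepsilon|\xi|\,nN^{-m}\int\chi$. Every other frequency is at distance at least $N|\xi|/2$ from $N\xi$, and the coefficients are summable. These other terms, together with $\nabla f_0-\nabla V(a)$, contribute $O(N^{-m-1})$. The right side of \eqref{eq:fourier} is $O(N^{-m})$, which is a contradiction for large $n$.

\medskip\noindent\emph{Part (b).} Let $V:=f_0+\psi_N$, and choose $B$ with $2B=U$. For large $N$, the gradient and Hessian conditions hold on $U$. For $f=V$, the left side of \eqref{eq:fourier} is asymptotic to $\frac12|\xi|N^{-m+1/2}\int\chi$, while the right side is $O(N^{-m})$. Since $C$ does not depend on the population, $V$ is not rationalizable on $U$ when $N$ is large.

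\medskip\noindent\emph{Part (c).} Let $B$ have center $(1,\dots,1)$ and radius $1/4$, and put
\[
f(q):=\sum_gq_g^{2m}+\chi(q)\psi_N(q).
\]
For large $N$, the Hessian of $f$ is diagonally dominant with positive diagonal on $2B$. The left side of \eqref{eq:fourier} is asymptotic to $\frac12|\xi|N^{-m+1/2}\int\chi^2$, and the right side is $O(N^{-m})$. Fix $N$ so large that the Hessian has this property and $f$ violates \eqref{eq:fourier}. Define
\[
V(p):=-s\cdot p+\sum_gp_g^{2m}+\sum_{l\ge0}4^{-2ml}(\chi\psi_N)(4^lp).
\]
The $l$th term of the series has $C^{m+1}$ norm $O(4^{-l(m-1)})$, so $V\in C^{m+1}$. Also $-\nabla V(0)=s$, so the gradient condition holds on a small $U$. The sets $4^{-l}(2B)$ are disjoint, and
\begin{equation}\label{eq:scale}
V(4^{-l}q)=-4^{-l}s\cdot q+4^{-2ml}f(q)\qquad(q\in2B).
\end{equation}
Thus $\nabla^2V$ is diagonally dominant with positive diagonal on these sets. Elsewhere it is diagonal and nonnegative. Hence $\nabla^2V\in K(X)$ everywhere.

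Suppose that $V-V_\tau$ is constant near $0$. For large $l$, this neighborhood contains $4^{-l}(2B)$. We have $V_t(4^{-l}q)=4^{-l}V_{4^lt}(q)$. By \eqref{eq:scale}, $f$ then agrees on $2B$ with a positive multiple of $V_{\tau'}$ plus an affine function, where $\tau'$ is the image of $\tau$ under $t\mapsto4^lt$. This contradicts Lemma~\ref{lem:fourier}. \qed

\begin{thebibliography}{99}\small

\bibitem[Allen and Rehbeck(2019)]{AR} Allen, R., and J. Rehbeck (2019). Identification with additively separable heterogeneity. \emph{Econometrica} 87, 1021--1054.

\bibitem[Armstrong and Vickers(2015)]{AV} Armstrong, M., and J. Vickers (2015). Which demand systems can be generated by discrete choice? \emph{Journal of Economic Theory} 158, 293--307.

\bibitem[Azevedo et~al.(2013)]{AWW} Azevedo, E. M., E. G. Weyl, and A. White (2013). Walrasian equilibrium in large, quasilinear markets. \emph{Theoretical Economics} 8, 281--290.

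\bibitem[Baldwin and Klemperer(2019)]{BK} Baldwin, E., and P. Klemperer (2019). Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica} 87, 867--932.

\bibitem[B\"orsch-Supan(1990)]{BS} B\"orsch-Supan, A. (1990). On the compatibility of nested logit models with utility maximization. \emph{Journal of Econometrics} 43, 373--388.

\bibitem[Brandolini et~al.(1997)]{BCT} Brandolini, L., L. Colzani, and G. Travaglini (1997). Average decay of Fourier transforms and integer points in polyhedra. \emph{Arkiv f\"or Matematik} 35, 253--275.

\bibitem[Chambers and Echenique(2018)]{CE} Chambers, C. P., and F. Echenique (2018). A characterization of combinatorial demand. \emph{Mathematics of Operations Research} 43, 222--227.

\bibitem[Chiappori and Ekeland(1999)]{ChE} Chiappori, P.-A., and I. Ekeland (1999). Aggregation and market demand: an exterior differential calculus viewpoint. \emph{Econometrica} 67, 1435--1457.

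\bibitem[Daly and Zachary(1978)]{DZ} Daly, A., and S. Zachary (1978). Improved multiple choice models. In D. Hensher and Q. Dalvi (eds.), \emph{Determinants of Travel Choice}. Saxon House.

\bibitem[Fosgerau et~al.(2013)]{FMB} Fosgerau, M., D. McFadden, and M. Bierlaire (2013). Choice probability generating functions. \emph{Journal of Choice Modelling} 8, 1--18.

\bibitem[Geramita et~al.(2013)]{GHM} Geramita, A. V., B. Harbourne, and J. Migliore (2013). Star configurations in $\mathbb P^n$. \emph{Journal of Algebra} 376, 279--299.

\bibitem[Jaffe and Weyl(2010)]{JW} Jaffe, S., and E. G. Weyl (2010). Linear demand systems are inconsistent with discrete choice. \emph{B.E. Journal of Theoretical Economics} 10.

\bibitem[Kitagawa et~al.(2019)]{KMT} Kitagawa, J., Q. M\'erigot, and B. Thibert (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{Journal of the European Mathematical Society} 21, 2603--2651.

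\bibitem[Koning and Ridder(2003)]{KR} Koning, R. H., and G. Ridder (2003). Discrete choice and stochastic utility maximization. \emph{Econometrics Journal} 6, 1--27.

\bibitem[Krivine(1979)]{Krivine} Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics} 31, 16--30.

\bibitem[Lin and Pinkus(1993)]{LP} Lin, V. Ya., and A. Pinkus (1993). Fundamentality of ridge functions. \emph{Journal of Approximation Theory} 75, 295--311.

\bibitem[McFadden(1981)]{McFadden} McFadden, D. (1981). Econometric models of probabilistic choice. In C. Manski and D. McFadden (eds.), \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

\bibitem[Pitowsky(1991)]{Pitowsky} Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. \emph{Mathematical Programming} 50, 395--414.

\bibitem[Rodrigues(2026)]{Rodrigues} Rodrigues, A. (2026). Linear demand systems are consistent with discrete choice. arXiv:2610.13785.

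\bibitem[Williams(1977)]{Williams} Williams, H. C. W. L. (1977). On the formation of travel demand models and economic evaluation measures of user benefit. \emph{Environment and Planning A} 9, 285--344.

\bibitem[Yokote(2026)]{Yokote} Yokote, K. (2026). Constrained optimal transport with applications to large matching markets. arXiv preprint.

\end{thebibliography}
\end{document}
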